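\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{{\rm supp\,}}
\newcommand{\argmax}{{\rm argmax\,}}
\newcommand{\argmin}{{\rm argmin\,}}
\newcommand{\PP}{\mathcal{P}}

\newenvironment{proof}
 {\begin{trivlist}\item[{\bf Proof.}]}{{\hfill $\square$}\end{trivlist}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{rem}[theo]{Remark}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title{\LARGE\bf Generic finiteness and oddness of mixed equilibria in smooth games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$-person games with $C^\infty$ payoffs on compact manifolds, possibly with corners, and add to each payoff a function of the player's own action. For $2\le r\le\infty$, an open and dense set of such $C^r$ perturbations gives games with a finite and odd number of mixed Nash equilibria, all of them finitely supported and regular. This extends the oddness theorem of Wilson and Harsanyi, in its topological form, to a continuum of actions. The order $2$ is sharp. If $r<2$, $n\ge2$ and the action spaces are closed manifolds of positive dimension, then most games in the $C^r$-closure of the smooth ones have uncountably many equilibria, and every equilibrium strategy is a nonatomic measure on a Cantor set of Hausdorff dimension zero. We also characterize the continuous zero-sum games on compact metric spaces for which most additively separable continuous perturbations have optimal strategies of this kind.
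\end{abstract}

\section{Introduction and preliminary results}

Let $X_1,\dots,X_n$ be nonempty compact metric spaces with product $X$, and let $f=(f_1,\dots,f_n)$ be continuous real-valued functions on $X$. We regard $f$ as a game in which player $i$ chooses $x_i\in X_i$ and wishes to maximize $f_i$. Denote by $P(X_i)$ the Borel probability measures on $X_i$ with the weak$^*$ topology, and put $\Delta:=\prod_iP(X_i)$. For $\mu\in\Delta$ the expected payoff of the action $x_i$ is
$$
U^f_i(\mu)(x_i):=\int f_i(x_1,\dots,x_n)\prod_{j\ne i}d\mu_j(x_j).
$$
The maximum points of $U_i^f(\mu)$ are the {\it best replies} of player $i$ to $\mu$. The subject of this article is the problem
$$
(P)\qquad \mbox{find }\mu\in\Delta\mbox{ such that }\ \supp\mu_i\subset\argmax U^f_i(\mu),\quad i=1,\dots,n.
$$
Its solutions are the (mixed Nash) {\it equilibria} of $f$. They exist by Glicksberg's theorem \cite{Gl}. When $n=2$ and $f_1=-f_2=F$, they are the pairs of optimal strategies in the supinf problem
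$$
\sup_{\mu_1\in P(X_1)}\ \inf_{\mu_2\in P(X_2)}\iint F\,d\mu_1\,d\mu_2 .
$$

Gaumont, Kamburova and Revalski \cite{GKR} recently proved generic variational principles for supinf problems. For the data above, their result says that the problem in pure strategies for $F(x_1,x_2)+g(x_1)+h(x_2)$ is well-posed for most continuous $g$ and $h$. Here and below {\it most} means all elements of some dense $G_\delta$-set. One would like to know what the same simple perturbations do to the solutions in mixed strategies. Applying \cite{GKR} on the spaces $P(X_i)$ does not answer this, since a nonlinear function of $\mu_i$ is not the expectation of a payoff.

For finite action sets the answer is classical, for any number of players. Almost all games have a finite and odd number of equilibria (Wilson \cite{Wi}), all of them regular (Harsanyi \cite{Ha}). For a continuum of actions, generic finiteness and nondegeneracy are known for the {\it pure} equilibria of smooth games \cite{Du,RBS}, but pure equilibria need not exist. Finitely supported mixed equilibria are known to exist for special payoffs, such as those of finite rank \cite{DKS,SOP} and certain analytic kernels on the square \cite{Ka}. On the other hand, even a rational payoff can force infinite supports, see \cite{GG,Ka}. Finiteness and nondegeneracy of the support appear as hypotheses in the convergence analysis of particle methods for zero-sum games \cite{WC}. We know of no earlier generic finiteness theorem for all mixed equilibria of smooth games.

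Our aim is to prove such a theorem and to find the smoothness it needs. For every $C^\infty$ game on compact manifolds with corners and every $r\ge2$, we show that an open and dense set of $C^r$ perturbations $f_i+g_i(x_i)$ has an odd number of equilibria, all finitely supported and regular (Theorem \ref{main}). For $r<2$, at least two players and closed manifolds, we show that most $C^r$ games have uncountably many equilibria, none of which has an atom (Theorem \ref{rough}). Theorem \ref{rank} treats the continuous separable perturbations of \cite{GKR} for a fixed zero-sum game.

The main difficulty is to exclude infinite supports. Transversality bounds the number of maximum points in a generic family of functions with finitely many parameters, whereas the family $\{U_i^f(\mu):\mu\in\Delta\}$ is in general infinite-dimensional. Lemma \ref{key} shows that one small, rapidly oscillating perturbation nevertheless works for a whole compact family of smooth functions.

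\smallskip

We now fix the terminology. A {\it manifold} will be a nonempty compact $C^\infty$ manifold with corners. Finite sets, cubes, simplices and balls are examples. A {\it closed manifold} is one without boundary and without isolated points; it is given a Riemannian metric. A {\it box} in a manifold $Y$ is a set which has the form $[-\rho,\rho]^d\times[0,\rho]^e$ in some chart with coordinates $(y,z)\in\R^d\times[0,\infty)^e$. Its {\it center} is the origin and its {\it base} is the face $\{z=0\}$. Every point is the center of arbitrarily small boxes, and these are neighbourhoods of it.

For real $r\ge0$, $C^r(Y)$ denotes the closure of $C^\infty(Y)$ in the $C^r$ norm $\|\cdot\|_r$. This is the usual space for integer $r$ and the little H\"older space otherwise. The space $C^\infty(Y)$ carries its Fr\'echet topology.

It costs nothing to let the payoffs depend on $\mu$ in a more general way. Let the $X_i$ be manifolds and $s\in\{2,\infty\}$. We call $U=(U_1,\dots,U_n)$ a {\it $C^s$-field} if for every $i$:

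\begin{itemize}
\item[(A1)] $U_i$ is a continuous mapping from $\Delta$ into $C^s(X_i)$;
\item[(A2)] for measures $\mu_j=\sum_{a=1}^{k_j}p_{ja}\delta_{x_{ja}}$ with any fixed $k_1,\dots,k_n$, the number $U_i(\mu)(x)$ is a $C^s$ function of $x$, of the positive weights $p_{ja}$ and of the points $x_{ja}$, jointly.
\end{itemize}

Best replies and equilibria of a field are defined as in $(P)$, and $S(U)$ denotes the set of equilibria. If $f\in C^s(X)^n$, then $U^f$ is a $C^s$-field. Adding $g_i(x_i)$ to $f_i$ replaces $U^f$ by $U^f+g$, where $g=(g_1,\dots,g_n)$. Another example, with $n=1$ and a $C^s$ kernel $W$, is $U(\mu)(x)=\int W(x,x')\,d\mu(x')$. Its equilibria are the symmetric equilibria of the symmetric two-person game with payoff $W$.

\begin{rem}\label{closed}
{\rm Let $U$ be a field (or $U=0$, on compact metric spaces), let $f^l\to f$ uniformly and let $\mu^l\to\mu$. Then $(U_i+U_i^{f^l})(\mu^l)\to(U_i+U_i^f)(\mu)$ uniformly. Hence limits of best replies are best replies. Limits of equilibria are equilibria, because $\supp\mu_i\subset\argmax u$ means $\int u\,d\mu_i=\max u$. Thus the solution mapping $f\mapsto S(U+U^f)$ is compact-valued and upper semicontinuous.}
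\end{rem}

Three known tools will be needed. The first is the dimension theory of semialgebraic sets \cite{BCR}. Such a set is a finite union of smooth submanifolds, and its closure and its linear images are semialgebraic of no greater dimension.

The second is the fixed point index on metric absolute neighbourhood retracts \cite{GD}. If a continuous self-map of the compact convex metrizable set $\Delta$ has finitely many fixed points, their indices add up to $1$. Corresponding isolated fixed points of two compositions $\iota\circ\pi$ and $\pi\circ\iota$ have the same index. A fixed point of a $C^1$ map in $\R^N$ has index $\pm1$ if $1$ is not an eigenvalue of the derivative there.

The third is Kergin interpolation \cite{Ker}, in the form given by Micchelli and Milman \cite{MM}. Let $\PP_k$ be the space of polynomials on $\R^d$ of degree at most $k$.

\begin{lemma}\label{kergin}
Let $u$ be smooth near a convex set $Q\subset\R^d$ and let $w_0,\dots,w_k\in Q$. Put $\Sigma_s:=\{t\in[0,1]^s:\sum t_a\le1\}$. The polynomial in $\PP_k$ given by
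$$
x\mapsto u(w_0)+\sum_{s=1}^k\int_{\Sigma_s}D^su\Big(w_0+\sum_{a=1}^st_a(w_a-w_0)\Big)[x-w_0,\dots,x-w_{s-1}]\,dt
$$
has the same value as $u$ at every $w_a$, and the same gradient as $u$ at every point which occurs twice among the $w_a$.
\end{lemma}

Section 2 contains the perturbation lemma and the resulting properties of the solution mapping. The generic principles, above and below the order $2$, are proved in Section 3.

\section{Properties of the solution mapping for smooth games}

We begin with the result on which the finiteness of supports rests. Two of its ingredients have earlier sources. The principle that non-isolated critical points have infinite codimension goes back to Tougeron \cite{To}. Kergin interpolation was used to control colliding critical points and zeros of Gaussian fields in \cite{GS,AL}. The additional point here is a rescaling, after which every member of a compact family is almost a polynomial of fixed degree.

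\begin{lemma}\label{key}
Let $Y$ be a manifold and $\Phi$ a compact subset of $C^\infty(Y)$. Then for all $g$ in an open and dense subset of $C^\infty(Y)$,
$$
\sup_{\varphi\in\Phi}\ \#\,\argmax(\varphi+g)<\infty .
$$
\end{lemma}

\begin{proof}
Cover $Y$ by finitely many boxes. A maximum point of a smooth function lies in the relative interior of some face of one of these boxes (a box counts as a face of itself), and it is a critical point of the restriction to that face. There are finitely many faces, and those of dimension zero are single points. So it suffices to fix a face $Q$ of dimension $d\ge1$ and to bound the number of maximum points in its relative interior, for an open and dense set of $g$. We identify $Q$ with a product of intervals in $\R^d$.

For $m\ge2$, let $Z_m\subset\PP_{2m-1}$ be the closure of the set of polynomials which have $m$ distinct critical points in $\R^d$ with a common critical value. Values and gradients at distinct points $x_1,\dots,x_m$ can be prescribed arbitrarily in $\PP_{2m-1}$: use the polynomials $\ell(x)\prod_{b\ne a}|x-x_b|^2$ with $\ell$ affine. For fixed points we therefore impose $md+m-1$ independent linear conditions, while the points have $md$ coordinates. Consequently $Z_m$ is semialgebraic and
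$$
{\rm codim}\,Z_m\ge m-1. \leqno{(1)}
$$
The set $Z_m$ is invariant under translations and dilations of the variable, and under multiplication by nonzero constants.

For $x\in Q$ let $j_xu\in\PP_{2m-1}$ be the Taylor polynomial of $u|_Q$, that is, $j_xu(v)=\sum_{s<2m}D^su(x)[v,\dots,v]/s!$. Put
$$
\mathcal G_m:=\{g\in C^\infty(Y):\ j_x(\varphi+g)\notin Z_m\mbox{ for all }x\in Q,\ \varphi\in\Phi\}.
$$
This set is open, since $Q$ and $\Phi$ are compact and $Z_m$ is closed.

Let $g\in\mathcal G_m$. Suppose that there are $\varphi_l\in\Phi$ such that $\varphi_l+g$ has at least $l$ maximum points in the relative interior of $Q$. For large $l$ we can select $m$ of these points so that the diameter of the selected set tends to zero. Along a subsequence the selected points converge to some $x\in Q$, and $\varphi_l\to\varphi\in\Phi$. Apply Lemma \ref{kergin} to $\varphi_l+g$, with each selected point taken twice. The resulting polynomials belong to $Z_m$. Since $\Sigma_s$ has volume $1/s!$, they converge to $j_x(\varphi+g)(\cdot-x)$. Hence $j_x(\varphi+g)\in Z_m$, a contradiction. Thus every $g\in\bigcup_m\mathcal G_m$ has the required property.

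It remains to show that $\bigcup_m\mathcal G_m$ is dense. Fix $g_0\in C^\infty(Y)$ and an integer $k\ge1$; we approximate $g_0$ in the norm $\|\cdot\|_k$. Set
$$
m:=\dim\PP_k+d+2,\qquad Z:=\overline{Z_m+\PP_k}\subset\PP_{2m-1}.
$$
Then $Z+\PP_k=Z$, and by (1) the closed semialgebraic set $Z$ has codimension at least $d+1$.

Let $V$ be the space of real trigonometric polynomials on $\R^d$ of degree at most $2m-1$. The linear map $j_0:V\to\PP_{2m-1}$ is onto, as one sees from the monomials in the sines of the coordinates. So $V_0:=\{\omega\in V:j_0\omega\in Z\}$ is semialgebraic of codimension at least $d+1$. The set of $\omega\in V$ with $j_x\omega\in Z$ for some $x\in\R^d$ is the image of $\R^d\times V_0$ under the smooth map $(x,\omega)\mapsto\omega(\cdot-x)$. It therefore has measure zero in $V$. Choose $\omega$ outside it. By periodicity there is $\eta>0$ such that
$$
{\rm dist}(j_x\omega,Z)\ge\eta\quad\mbox{for all }x\in\R^d. \leqno{(2)}
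$$

Define $g_N(x):=N^{-k-1/2}\omega(Nx)$ on $Q$. Extend it to the chart as a function independent of the remaining coordinates, and then to $Y$ by a fixed cutoff equal to $1$ on the box. We have $\|g_N\|_k=O(N^{-1/2})$. For $u\in g_0+\Phi$ and $x\in Q$,
$$
N^{k+1/2}\,j_x(u+g_N)(v/N)=j_{Nx}\omega(v)+\sum_{s<2m}\frac{N^{k+1/2-s}}{s!}D^su(x)[v,\dots,v].
$$
The terms with $s\le k$ belong to $\PP_k$. They may be large, but they do not affect the distance to $Z$. The terms with $s>k$ are $O(N^{-1/2})$, uniformly in $x$ and $u$. By (2), for large $N$ the left-hand side is never in $Z$, and so never in $Z_m$. The invariance of $Z_m$ now gives $g_0+g_N\in\mathcal G_m$.
\end{proof}

Next we adapt Harsanyi's notion of regularity. Let $U$ be a $C^2$-field and let $\mu^*$ be an equilibrium with finite supports,
$$
\mu_i^*=\sum_{a=1}^{k_i}p^*_{ia}\delta_{x^*_{ia}},\qquad p^*_{ia}>0,
$$
where the points $x^*_{ia}$ of each player are distinct. Take boxes $B_{ia}$ centered at these points, pairwise disjoint for each $i$. Let $w=(p,y)$ consist of positive probability vectors $(p_{ia})_a$ and of points $y_{ia}$ in the bases of the $B_{ia}$. Write $\mu_w$ for the element of $\Delta$ with these weights and atoms, so that $\mu^*=\mu_{w^*}$ with $w^*=(p^*,0)$. Let $\Psi(w)$ be the list of the quantities
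$$
D_yU_i(\mu_w)(y_{ia})\quad(a\ge1),\qquad U_i(\mu_w)(y_{ia})-U_i(\mu_w)(y_{i1})\quad(a\ge2)
$$
for $i=1,\dots,n$. Here $D_y$ is the gradient along the base, with $\mu_w$ held fixed. The map $\Psi$ has as many components as variables, and $\Psi(w^*)=0$. We call an equilibrium $\mu^*$ {\it regular} if it has finite supports and:

\begin{itemize}
\item[(R1)] $\argmax U_i(\mu^*)=\supp\mu_i^*$ for every $i$;
\item[(R2)] at every $x^*_{ia}$, the Hessian of $U_i(\mu^*)$ in the variables $y$ is negative definite, and its partial derivatives in the variables $z$ are negative;
\item[(R3)] $D\Psi(w^*)$ is invertible.
\end{itemize}

These conditions do not depend on the charts. Conditions on an empty set of variables are considered fulfilled. A field, or a game, is {\it regular} if all its equilibria are regular.

\begin{prop}\label{dense}
Let $U$ be a $C^\infty$-field. Then $U+g$ is regular for most $g\in\prod_iC^\infty(X_i)$.
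\end{prop}

\begin{proof}
By (A1), $U_i(\Delta)$ is compact in $C^\infty(X_i)$. Lemma \ref{key}, applied for each $i$, gives an open and dense set of $g$ for which all equilibria of $U+g$ have finite supports. We have to show that, for most $g$, all equilibria with finite supports satisfy (R1)--(R3).

Fix in each $X_i$ a countable family of boxes such that every point lies in the relative interior of the base of arbitrarily small members of the family. This is possible because every stratum of $X_i$ is second countable. A {\it pattern} consists of a rational $\eps>0$ and, for each $i$, of pairwise disjoint boxes $B_{i1},\dots,B_{ik_i}$ from the family. An {\it extended pattern} has in addition one more box for one of the players, disjoint from that player's other boxes. There are countably many patterns of both kinds.

Fix one of them. Let $\Omega$ be the compact set of all $w$ consisting of probability vectors with entries $p_{ia}\ge\eps$ and of one marked point in the base of each box. The point in the additional box, if there is one, has no mass in $\mu_w$. For every box choose a cutoff supported in its chart and equal to $1$ near the box, with disjoint supports for the boxes of the same player. Let $\Omega'$ be an open neighbourhood of $\Omega$ in the space of parameters, so small that the weights stay positive and the cutoffs equal $1$ near the marked points.

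For $w\in\Omega'$, let $J_g(w)$ be the list of the 2-jets of the functions $U_i(\mu_w)+g_i$ at the marked points, written in the charts. By (A2), $J_g$ is a smooth map into a Euclidean space $\mathcal J$. Let $\Lambda\subset\prod_iC^\infty(X_i)$ be the finite-dimensional space spanned by the products of the cutoffs with polynomials of degree at most $2$ in the corresponding coordinates. For fixed $w$, the affine map $\lambda\mapsto J_{g+\lambda}(w)$ sends $\Lambda$ onto $\mathcal J$. So $(w,\lambda)\mapsto J_{g+\lambda}(w)$ is a submersion. By the parametric transversality theorem \cite{Hi}, given finitely many submanifolds of $\mathcal J$, the map $J_{g+\lambda}$ is transverse to them for almost every $\lambda$.

Let $L\subset\mathcal J$ be the linear subspace on which all $y$-gradients vanish and the values at the marked points of each player coincide. For an extended pattern, ${\rm codim}\,L=\dim\Omega'+1$, so transversality to $L$ means that $L$ is avoided. Hence the condition
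$$
J_g(\Omega)\cap L=\emptyset \leqno{(3)}
$$
holds for a dense set of $g$. For a pattern which is not extended, ${\rm codim}\,L=\dim\Omega'$. Let $L'$ be the subset of $L$ on which some $y$-Hessian is singular or some first $z$-derivative vanishes. It is a proper algebraic subset of $L$, and thus a finite union of submanifolds of codimension greater than $\dim\Omega'$ in $\mathcal J$. Hence the condition
$$
J_g(\Omega)\cap L'=\emptyset\ \mbox{ and $J_g$ is transverse to $L$ at the points of }\Omega \leqno{(4)}
$$
also holds for a dense set of $g$. Both conditions are open, since $\Omega$ is compact.

Most $g$ therefore satisfy (3) or (4), as appropriate, for all patterns. Take such a $g$ and an equilibrium of $U+g$ with finite supports. A best reply outside the support would violate (3) for some extended pattern, so (R1) holds. At a maximum point the inequalities in (R2) hold in the weak sense, and the first part of (4) makes them strict. The second part of (4) is (R3).
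\end{proof}

The following proposition describes the solution mapping near a regular field. For finite games, an index argument like the one in (c) can be found in \cite{GPS}.

\begin{prop}\label{stable}
Let $U$ be a regular $C^2$-field. Then:
\begin{enumerate}
\item[{\rm (a)}] the set $S(U)$ is finite;
\item[{\rm (b)}] for all $f$ near zero in $C^2(X)^n$, the field $U+U^f$ is regular and has as many equilibria as $U$; these keep their numbers of atoms, and their weights and atoms are $C^1$ functions of $f$;
\item[{\rm (c)}] the number of elements of $S(U)$ is odd.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $\mu^*\in S(U)$ and use the notation from the definition of regularity. Make the boxes so small that the inequalities in (R2) hold throughout them. Choose nonnegative continuous functions $\chi_{ia}$ on $X_i$ with $\sum_a\chi_{ia}=1$ and $\chi_{ia}=1$ on $B_{ia}$.

Let $u$ be close to $U_i(\mu^*)$ in $C^2(X_i)$. On $B_{ia}$, it is strictly decreasing in each variable $z$ and strictly concave in $y$. So it has a unique maximum point $\xi_{ia}$ on $B_{ia}$, which lies in the base and depends continuously on $u$. In particular $\xi_{ia}$ is near the center, and it is the only zero of $D_yu$ on the base. Put $v_{ia}:=u(\xi_{ia})$. By (R1),
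$$
u<\min_av_{ia}\quad\mbox{on }X_i\setminus\textstyle\bigcup_aB_{ia}. \leqno{(5)}
$$
By (A1), all of this applies to $u=(U_i+U_i^f)(\mu)$ when $\mu$ is near $\mu^*$ and $f$ is small.

Let $\Psi^f$ be the map $\Psi$ for the field $U+U^f$. It is $C^1$ jointly in $w$ and $f$. By (R3) and the implicit function theorem, for small $f$ it has exactly one zero $w(f)$ in a fixed neighbourhood of $w^*$. This zero is nondegenerate and is a $C^1$ function of $f$. For $\mu=\mu_{w(f)}$ the atoms are the points $\xi_{ia}$, and $v_{ia}$ does not depend on $a$. By (5), $\mu_{w(f)}$ is a regular equilibrium.

Conversely, let $\mu$ be an equilibrium of $U+U^f$ near $\mu^*$, with $f$ small. By (5), $\mu_i$ is carried by the points $\xi_{ia}$. Their weights $\int\chi_{ia}\,d\mu_i$ are near $p^*_{ia}$, hence positive. So $\mu=\mu_w$ with $w$ near $w^*$ and $\Psi^f(w)=0$, that is, $w=w(f)$.

Taking $f=0$, we see that every point of the compact set $S(U)$ is isolated. This proves (a). By Remark \ref{closed}, all equilibria of $U+U^f$ are near $S(U)$ when $f$ is small, and (b) follows.

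\medskip

To prove (c), we construct a continuous map $T:\Delta\to\Delta$ whose fixed points are the equilibria. Consider the gain
$$
\gamma(\mu,\sigma):=\sum_i\int U_i(\mu)\,d(\sigma_i-\mu_i),\qquad\mu,\sigma\in\Delta.
$$
It is continuous, affine in $\sigma$, and zero for $\sigma=\mu$. If $\mu\notin S(U)$, then $\gamma(\mu,\sigma)>0$ for some $\sigma$.

For $\mu$ near $\mu^*$, let $\xi_{ia}$ and $v_{ia}$ correspond to $u=U_i(\mu)$, and let $\bar v_i$ be the arithmetic mean of the $v_{ia}$. Define
$$
\pi(\mu):=(p',\xi),\qquad p'_{ia}:=\int\chi_{ia}\,d\mu_i+v_{ia}-\bar v_i,
$$
and $\iota(w):=\mu_w$. We have $\pi(\mu^*)=w^*$, so $\iota\circ\pi$ is defined and continuous on an open neighbourhood $\mathcal N$ of $\mu^*$. Take these neighbourhoods disjoint for different equilibria. On $\mathcal N$,
$$
\gamma(\mu,\iota\pi(\mu))=\sum_{i,a}(v_{ia}-\bar v_i)^2+\sum_i\int\Big(\sum_av_{ia}\chi_{ia}-U_i(\mu)\Big)d\mu_i .
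$$
By (5), each integrand is nonnegative and vanishes only at the points $\xi_{ia}$. The gain can therefore vanish only if $\mu$ is an equilibrium. So it is positive on $\mathcal N\setminus\{\mu^*\}$.

The complement of the union of the sets $\mathcal N$ is compact. Cover it by finitely many open sets whose closures miss $S(U)$ and on each of which some constant $\sigma$ has positive gain. Combine these constants and the maps $\iota\circ\pi$ by a partition of unity. The resulting map $T$ equals $\iota\circ\pi$ near each equilibrium, and $\gamma(\mu,T\mu)>0$ outside $S(U)$. Hence its set of fixed points is $S(U)$.

The index of $T$ at $\mu^*$ equals the index at $w^*$ of the finite-dimensional map
$$
\pi\iota(p,y)=\big((p_{ia}+v_{ia}-\bar v_i),\ (\xi_{ia})\big).
$$
Here $\xi_{ia}=\xi_{ia}(w)$ is determined by $D_yU_i(\mu_w)(\xi_{ia})=0$, so this map is $C^1$ by (A2) and (R2). Suppose that its derivative at $w^*$ fixes a vector $\dot w$, and denote derivatives along $\dot w$ by dots. Then $\dot\xi_{ia}=\dot y_{ia}$ and $\dot v_{ia}=\dot v_{i1}$. By the first equality, $D\Psi(w^*)\dot w$ does not change if the points of evaluation $y_{ia}$ in the definition of $\Psi$ are replaced by $\xi_{ia}(w)$. After this replacement the components become $0$ and $v_{ia}-v_{i1}$. So $D\Psi(w^*)\dot w=0$, and $\dot w=0$ by (R3).

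Thus each equilibrium has index $\pm1$. The indices add up to $1$, so the number of equilibria is odd.
\end{proof}

\section{Generic variational principles for games in mixed strategies}

We first treat perturbations of order at least $2$. The main result concerns perturbations which depend only on the player's own action, and the next one concerns arbitrary payoffs.

\begin{theo}\label{main}
Let $X_1,\dots,X_n$ be compact manifolds, possibly with corners, and let $2\le r\le\infty$. Let $U$ be a $C^\infty$-field, for instance $U=U^f$ with $f\in C^\infty(X)^n$. Then the set of those $g\in\prod_iC^r(X_i)$ for which $U+g$ is regular is open and dense. For every such $g$, the number of equilibria is finite and odd, and all of them have finite supports.
\end{theo}

\begin{theo}\label{joint}
Let $X_1,\dots,X_n$ be compact manifolds, possibly with corners, and let $2\le r\le\infty$. Then the regular games form an open and dense subset of $C^r(X)^n$. Each of them has a finite and odd number of equilibria, all with finite supports.
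\end{theo}

\begin{proof}
In both theorems, density follows from Proposition \ref{dense} and the density of $C^\infty$ in $C^r$. Openness follows from Proposition \ref{stable}(b), since $r\ge2$. The remaining assertions are Proposition \ref{stable}(a),(c).
\end{proof}

For a function $F$ on $X_1\times X_2$, the zero-sum game with payoff $F+g+h$, where $g=g(x_1)$ and $h=h(x_2)$, has the same equilibria as the game $(F+g,-F-h)$. Its set of equilibria is the product of the two convex sets of optimal strategies. If finite, it is a single point. This gives a counterpart in mixed strategies of the unconstrained principle in \cite{GKR}.

\begin{cor}\label{zerosum}
Let $X_1,X_2$ be manifolds, $F\in C^\infty(X_1\times X_2)$ and $2\le r\le\infty$. For all $(g,h)$ in an open and dense subset of $C^r(X_1)\times C^r(X_2)$, each player has a unique optimal strategy in the game $F+g+h$. These strategies have finite supports and form a regular equilibrium.
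\end{cor}

\begin{rem}{\rm
For $r=\infty$, no finite order of smoothness of $F$ suffices, and the perturbation cannot be taken from a compact set fixed independently of $F$. To see this, let $X_1=X_2$ be the circle and
$$
F(x,y)=\sum_{l\ne0}c_le^{il(x-y)},\qquad c_l=c_{-l}>0,\quad\sum c_l<\infty.
$$
Suppose that the Fourier coefficients of $g$ satisfy $\sum_{l\ne0}|\hat g(l)|/c_l<1$, and likewise those of $h$. The positive density $1-\sum_{l\ne0}c_l^{-1}\hat g(l)e^{ily}$ of the second player makes the first one indifferent between all actions. The same formula with $h$ gives such a density for the first player. So $F+g+h$ has an equilibrium with full supports.

For $c_l=|l|^{-s-2}$ the payoff is $C^s$, and the condition holds for all $g,h$ which are small in $C^{s+4}$. Given a compact set $K\subset C^\infty$, the choice $c_l=e^{-|l|}+4l^2\sup_{g\in K}|\hat g(l)|$ gives a $C^\infty$ payoff for which the condition holds for all $g,h\in K$.}
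\end{rem}

We turn to the orders $r<2$. Call a probability measure a {\it Cantor measure} if it has no atoms and its support has Hausdorff dimension zero. The support is then compact, perfect and totally disconnected, hence homeomorphic to the Cantor set. For an integer $l\ge1$ consider the following properties of a game:

\begin{itemize}
\item[$(\alpha_l)$] no equilibrium strategy has an atom of mass at least $1/l$;
\item[$(\beta_l)$] for each player, the set of all best replies to equilibria is covered by finitely many open balls whose radii satisfy $\sum\rho^{1/l}<1/l$.
\end{itemize}

The measures having an atom of mass at least $1/l$ form a closed set. So by Remark \ref{closed} both properties are preserved under uniformly small changes of the payoffs. If they hold for all $l$, then every equilibrium strategy is a Cantor measure.

The order $2$ enters through the following estimate for smooth functions on a closed manifold:
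$$
|du(x)|^2\le C\,\|u\|_2\,(\max u-u(x)). \leqno{(6)}
$$
It follows from Taylor's formula along the geodesic issuing from $x$ in the direction of the gradient. We use it to insert an arbitrary auxiliary game at a fine scale.

\begin{lemma}\label{fine}
Let the $X_i$ be closed manifolds, $0\le r<2$, $f\in C^\infty(X)^n$, and let $G$ be a $C^\infty$ game on $[0,1]^n$. For small $\delta>0$ there are smooth games $f^\delta$ on $X$, smooth maps $\theta_i:X_i\to[0,1]$ depending on $\delta$, and numbers $\eps(\delta)$, such that:
\begin{enumerate}
\item[{\rm (a)}] $f^\delta\to f$ in $C^r(X)^n$ and $\eps(\delta)\to0$ as $\delta\to0$;
\item[{\rm (b)}] $\theta_i$ maps every ball of radius $\delta$ onto $[0,1]$;
\item[{\rm (c)}] if $x$ is a best reply of player $i$ to $\mu\in\Delta$ in the game $f^\delta$, and $\nu_j$ is the image of $\mu_j$ under $\theta_j$ for each $j$, then
$$
U_i^G(\nu)(\theta_i(x))\ge\max U_i^G(\nu)-\eps(\delta).
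$$
\end{enumerate}
\end{lemma}

\begin{proof}
Take a maximal $\delta/2$-separated subset of $X_i$. Let $\theta_i$ be the sum of rescaled copies of a fixed radial bump of height $1$, supported in the open balls of radius $\delta/4$ around its points. Then (b) holds, and $\|\theta_i\|_s=O(\delta^{-s})$ for $s=0,1,2$. Fix $b\in(r,2)$ and put
$$
f_i^\delta(x):=f_i(x)+\delta^bG_i(\theta_1(x_1),\dots,\theta_n(x_n)).
$$
By interpolation, $\|f_i^\delta-f_i\|_r=O(\delta^{b-r})$.

A best reply $x$ maximizes $u+\delta^bU_i^G(\nu)\circ\theta_i$, where $u=U_i^f(\mu)$ is bounded in $C^2$ uniformly in $\mu$. Hence $\max u-u(x)=O(\delta^b)$, and (6) gives $|du(x)|=O(\delta^{b/2})$. The oscillation of $u$ on the ball of radius $\delta$ around $x$ is thus $O(\delta^{1+b/2})$. By (b), this ball contains a point at which $U_i^G(\nu)\circ\theta_i$ equals $\max U_i^G(\nu)$. Comparing $x$ with that point yields (c), with $\eps(\delta)=O(\delta^{1-b/2})$.
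\end{proof}

\begin{theo}\label{rough}
Let $n\ge2$, let $X_1,\dots,X_n$ be closed manifolds and let $0\le r<2$. Then for most $f\in C^r(X)^n$ the set of equilibria has the cardinality of the continuum, and in every equilibrium the strategy of every player is a Cantor measure.
\end{theo}

\begin{proof}
Smooth regular games are dense in $C^r(X)^n$ by Theorem \ref{joint}. In such a game there are only finitely many best replies to equilibria. So $(\beta_l)$ holds on an open and dense set.

For $(\alpha_l)$ we use a version of Jordan's cyclic matching game \cite{Jo}. Let $\chi_0,\dots,\chi_l$ be smooth nonnegative functions on $[0,1]$ with disjoint supports and maximum $1$, and let $A_c:=\{\chi_c=1\}$. Put
$$
G_i(t):=\sum_c\chi_c(t_i)\big(1+\chi_c(t_{i+1})\big)\ \ (i<n),\qquad G_n(t):=\sum_c\chi_c(t_n)\big(2-\chi_c(t_1)\big).
$$
All best replies lie in $\bigcup_cA_c$. So for an equilibrium $\nu$ of $G$ the numbers $q_i(c):=\nu_i(A_c)$ form probability vectors, and
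$$
\supp q_i\subset\argmax q_{i+1}\subset\supp q_{i+1}\ \ (i<n),\qquad\supp q_n\subset\argmin q_1 .
$$
It follows that $\supp q_1\subset\argmin q_1$. Thus $q_1$ is uniform, and then so are all the $q_i$. The atoms of $\nu$ therefore have mass at most $1/(l+1)$.

Apply Lemma \ref{fine} to this $G$ and a smooth $f$. Suppose that $f^\delta$ fails $(\alpha_l)$ along a sequence $\delta\to0$. By (c), the images of the corresponding equilibria under the maps $\theta_i$ accumulate at an equilibrium of $G$. It has an atom of mass at least $1/l$, which is impossible. So $(\alpha_l)$ also holds on an open and dense set, and the assertion about Cantor measures follows.

\medskip

To count the equilibria we use a strict form of the sets closed under rational behaviour of \cite{BW}. Call a product $K=\prod K_i$ of nonempty closed sets a {\it trap} if, whenever $\supp\mu_j\subset K_j$ for all $j$, the best replies of each player $i$ to $\mu$ lie in the interior of $K_i$. The whole of $X$ is a trap, and so is a nonempty intersection of two traps. By Remark \ref{closed}, the set $\mathcal T_K$ of games for which $K$ is a trap is open. An equilibrium of the game restricted to a trap is an equilibrium of the whole game, so every trap carries an equilibrium.

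Let $\mathcal S_K\subset\mathcal T_K$ be the open set of games for which, in addition, $K$ contains two disjoint traps. We claim that it is dense in $\mathcal T_K$. Apply Lemma \ref{fine} to a smooth $f\in\mathcal T_K$ and to $G_i(t)=(2t_i-1)(2t_{i+1}-1)$, with indices modulo $n$. For small $\delta$ we have $f^\delta\in\mathcal T_K$. By (c), the sets $\prod\{\theta_i\ge3/4\}$ and $\prod\{\theta_i\le1/4\}$ are traps for $f^\delta$. Both meet $K$, by (b) and because each $K_i$ has nonempty interior. This proves the claim, and hence $\mathcal T_K\setminus\mathcal S_K$ is nowhere dense.

The best replies to the measures on a trap form compact subsets of the interiors of its factors. So every trap contains a trap from a fixed countable family, namely the products of finite unions of closures of basic open sets. It follows that, for most $f$, every trap contains two disjoint traps. Starting from $X$ we obtain a binary tree of traps. By compactness, for each branch there is an equilibrium carried by all the traps of the branch. Different branches give different equilibria. Since $\Delta$ itself has the cardinality of the continuum, the proof is complete.
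\end{proof}

Boundaries have to be excluded here when $r\ge1$. A player on $[0,1]$ whose payoff has positive derivative in her own action keeps a dominant action under $C^1$-small perturbations.

\smallskip

We end by returning to a fixed zero-sum game and to the perturbations of \cite{GKR}. Say that $F$ has {\it finite rank} on an open rectangle $O_1\times O_2$ if it is there a finite sum of products $a(x)b(y)$ of continuous functions. In the next theorem, generic uniqueness by itself could also be derived from Kenderov's theorem on monotone mappings \cite{Ken}. The new information is the form of the optimal strategies.

\begin{theo}\label{rank}
Suppose that either
\begin{enumerate}
\item[{\rm (i)}] $X_1,X_2$ are compact metric spaces, $F$ is continuous on $X_1\times X_2$ and $r=0$, or
\item[{\rm (ii)}] $X_1,X_2$ are closed manifolds, $F\in C^\infty(X_1\times X_2)$ and $0\le r<2$.
\end{enumerate}
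Then the following are equivalent:
\begin{enumerate}
\item[{\rm (a)}] for most $(g,h)\in C^r(X_1)\times C^r(X_2)$, each player has a unique optimal strategy in the game $F+g+h$, and it is a Cantor measure;
\item[{\rm (b)}] $F$ has finite rank on no nonempty open rectangle.
\end{enumerate}
\end{theo}

\begin{proof}
Write $F\nu:=\int F(\cdot,y)\,d\nu(y)$ and $\mu F:=\int F(x,\cdot)\,d\mu(x)$. These functions depend continuously on $\nu$ and $\mu$ in the $C^r$ norm.

Suppose that $F=\sum_{s\le k}a_sb_s$ on a nonempty open rectangle $O_1\times O_2$. Take for $g$ a high bump in $O_1$ and for $-h$ a high bump in $O_2$. For all nearby perturbations, all best replies lie in $O_1$ and $O_2$. Let $(\mu,\nu)$ be an equilibrium of such a game. By Carath\'eodory's theorem there is a finitely supported probability measure $\mu'$ on $\supp\mu$ which gives each $a_s$ the same integral as $\mu$. Then $\mu'F=\mu F$ on $O_2$, so $(\mu',\nu)$ is an equilibrium too. Thus (a) fails on a nonempty open set.

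Now assume (b), and fix a metric on $\Delta$. Consider the set of $(g,h)$ for which $(\alpha_l)$ and $(\beta_l)$ hold and the set of equilibria has diameter less than $1/l$. It is open, and it suffices to show that it is dense for each $l$.

Take $(g,h)$, smooth in case (ii), and an equilibrium $(\mu,\nu)$ of $F+g+h$. Put $u:=F\nu+g$ and $M:=\max u$. Let $\psi$ be smooth and nondecreasing, with $\psi(t)=t$ for $t\le-2$ and $\psi$ constant on $[-1,\infty)$. For $\tau>0$ the function
$$
u_\tau:=M+\tau\psi\big((u-M)/\tau\big)
$$
attains its maximum at every point of the open set $O_1:=\{u>M-\tau\}$, which contains $\supp\mu$. As $\tau\to0$, $u_\tau\to u$ uniformly. In case (ii), estimate (6) shows that $u_\tau$ stays bounded in $C^2$, so $u_\tau\to u$ in $C^r$ by interpolation. In the same way we approximate $\mu F+h$ by a function $v_\tau$ which attains its minimum at every point of an open set $O_2\supset\supp\nu$. Fix a small $\tau$.

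Choose $m>l$ and points $x_1,\dots,x_m\in O_1$ and $y_1,\dots,y_m\in O_2$ such that
$$
\mu':=\frac1m\sum_a\delta_{x_a},\qquad\nu':=\frac1m\sum_a\delta_{y_a}
$$
are as close to $\mu$ and $\nu$ as we wish. By moving the points arbitrarily little we can make all the matrices
$$
A_a:=\begin{pmatrix}0&{\bf 1}^T\\ {\bf 1}&\big(F(x_b,y_c)\big)_{b,c\le a}\end{pmatrix},\qquad a=1,\dots,m,
$$
invertible. Indeed, $\det A_1=-1$. If $A_{a-1}$ is invertible, Schur's formula gives
$$
\det A_a=\det A_{a-1}\cdot\big(F(x_a,y_a)-R(x_a,y_a)\big),
$$
where $R$ has finite rank and is determined by the preceding points. By (b), $F-R$ vanishes identically on no neighbourhood of $(x_a,y_a)$. This proves the inductive step. Invertibility of $A_m$ implies that the $x_a$ are distinct, and so are the $y_a$.

Let $q_1,q_2\ge0$ be functions of small $C^r$ norm whose zero sets are $\{x_1,\dots,x_m\}$ and $\{y_1,\dots,y_m\}$ respectively. Put
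$$
g':=u_\tau-q_1-F\nu',\qquad h':=v_\tau+q_2-\mu'F.
$$
Then $(g',h')$ is close to $(g,h)$ in $C^r$. In the game $F+g'+h'$ the best replies to $\nu'$ are exactly the $x_a$, and the best replies to $\mu'$ are exactly the $y_a$. So $(\mu',\nu')$ is an equilibrium.

If $\nu''$ is any optimal strategy of the second player, then $(\mu',\nu'')$ is an equilibrium as well. Hence $\nu''$ is carried by the $y_a$, and $F\nu''-F\nu'$ is constant on the $x_a$. Since $\nu''-\nu'$ has total mass zero and $A_m$ is invertible, $\nu''=\nu'$. The same argument applies to the first player. The equilibrium is therefore unique, its atoms have mass $1/m<1/l$, and it has finitely many best replies. This proves the density.
\end{proof}

As an illustration, take $F(x,y)=e^{\cos(x-y)}$ on the product of two circles. If it had finite rank on an open rectangle, all determinants $\det(F(x_a,y_b))$ of some order would vanish there, and by analyticity everywhere. This is impossible, since $e^{\cos t}$ has infinitely many nonzero Fourier coefficients. So Corollary \ref{zerosum} and Theorem \ref{rank} both apply to this one game. For most separable $C^r$ perturbations its optimal strategies are unique; they are Cantor measures if $r<2$ and have finite supports if $r\ge2$.

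\end{document}
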